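# The Price of Delay in Federated Residual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated residual learning, each client predicts with a private local model and a shared model that reaches it late. For smooth convex losses, Agarwal, Langford and Wei (2020) bounded the average regret by a statistical term plus a delay term of order $(\tau/T)^{2/3}$, where $\tau$ is the largest round-trip delay. We give an algorithm with the same form of uplink message whose delay term is of order at most $\bar\tau\sqrt{\log T}/T$, where $\bar\tau$ is the *average* delay. It needs no smoothness, and for smooth losses a condition number can replace $T$ inside the logarithm. Summing the optimal optimization errors over time would give a full logarithm. We show that its square root is the correct order for zero-respecting algorithms, whose minimax regret we determine up to universal constants for every horizon, smoothness level and profile of symmetric delays.

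## 1 Introduction

Federated learning trains a model on data held by many clients. When the clients differ, one model may suit none of them. The federated residual learning framework of Agarwal et al. (2020) therefore pairs a shared model with a local model on each client. A client reports the output of its local model, called the *residual*, and keeps its local parameters and features to itself.

Consider a recommendation service running on phones. Three features of such a system concern us:

1. Connections vary widely, and a few are very slow.
2. Slow clients cannot be dropped, because their data differ from the rest.
3. Common losses, such as the hinge and absolute losses, are not smooth.

Suppose there are $P$ clients and $T$ rounds. Models have norm at most $D$, and the losses are convex, $G$-Lipschitz and $\gamma$-smooth, with gradient variance at most $\sigma^2$. Theorem 2 of Agarwal et al. (2020) bounds the average regret of their algorithm FedRes.SGD by

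$$
O\left(\sqrt{\frac{(\|w^*\|^2+\sum_i\|v_i^*\|^2)\sigma^2}{PT}}+\frac{(\gamma D^4G^2\tau^2)^{1/3}}{T^{2/3}}+\frac{GD\tau}{T}\right),\tag{1}
$$

where $w^*$ and $v_i^*$ are the optimal global and local models. This bound is governed by the slowest client, and it is vacuous for nonsmooth losses.

We prove a bound that is never worse than (1) beyond a constant factor and has neither weakness. The table compares delay terms, with $\kappa=\gamma D/G$. The starred rows are what earlier methods give when transferred to this setting; those papers do not treat local models.

| Method | Delay term in the average regret |
|---|---|
| FedRes.SGD (Agarwal et al., 2020) | $\frac{GD\tau}{T}\big(1+(\kappa T/\tau)^{1/3}\big)$ |
| Mini-batching* (Dekel et al., 2012) | $\frac{GD\tau}{T}(1+\kappa)$ |
| Smoothed accelerated mini-batching with doubling* (Woodworth et al., 2018) | $\frac{GD\tau}{T}\log(2+\min\{\kappa,T/\tau\})$ |
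| **This paper** | $\frac{GD\bar\tau}{T}\sqrt{\log(2+\min\{\kappa,T/\bar\tau\})}$ |

The third row adds up errors that are minimax optimal at each time. It can still be improved, because no single instance is worst-case at all times. Our algorithm pays for the distance to the optimum only once, and as a result the costs of different time scales combine in Euclidean norm. Our lower bound has the same form.

Like the third row, our algorithm uses proximal steps on single-sample losses. A version using only gradients has delay term $O((1+\kappa)GD\bar\tau/T)$.

### 1.1 Related work

For smooth losses, delay is known to affect only lower-order terms (Agarwal & Duchi, 2011; Dekel et al., 2012; Stich & Karimireddy, 2020). Gao & Deng (2023) show this for the stationarity of nonsmooth composite problems. When all workers share one distribution, stale gradients can be discarded, which gives rates in terms of the average delay or a quantile of it (Cohen et al., 2021; Attia et al., 2024). Optimization with shared and personal parameters is studied by Hanzely et al. (2021) and Pillutla et al. (2022).

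Two works are closest to ours, and we borrow from both. Woodworth et al. (2018) show that with a proximal oracle, the optimal error after $R$ sequential rounds is $\min\{GD/R,\gamma D^2/R^2\}$ plus a statistical term. They attain it by accelerating on the Moreau envelopes of individual samples. Zhang & Jaillet (2025) give a deterministic primal-dual method whose rate depends on the average update period of its blocks. Our server uses their mixture of proximal terms centered at iterates of different ages. Both works bound the error of a final output, whereas we bound the regret.

Our averaging step adapts the accelerated method of Lan (2012). Our discounting of earlier epochs is analogous to the extra damping that makes weighted errors summable in Su et al. (2016). The lower bound builds on the split chain of Arjevani & Shamir (2015) and the notion of a zero-respecting algorithm from Carmon et al. (2020). To our knowledge, the square-root-logarithmic regret, its dependence on the delay profile and the multi-scale instance that matches it are new.

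## 2 Problem Setting

The global model lies in a ball $\mathcal W$, and the local model of client $i$ lies in a ball $\mathcal V_i$. The balls are centered at zero and have radii $D_0,D_i\le D$. For $u\in\mathcal U_i=\mathcal W\times\mathcal V_i$ we write $u=(u^g,u^l)$. The sample $(x^g_{i,t},x^l_{i,t},y_{i,t})$ of client $i$ in round $t$ defines the loss

$$\ell_{i,t}(w,v)=\ell\big(y_{i,t},f(x^g_{i,t};w),f(x^l_{i,t};v)\big),$$

where $f$ may be scalar- or vector-valued. The triple $(x^g_{i,t},f(x^l_{i,t};v),y_{i,t})$ determines the *section* $\ell_{i,t}(\cdot,v)$.

**Example 1.** The hinge loss $\max\{0,1-y(\langle w,x^g\rangle+\langle v,x^l\rangle)\}$ is covered by our results but not by (1). Its residual is one number.

In round $t$ the server reads the messages that have arrived and publishes $w_t$, possibly with auxiliary vectors. We set $w_t=0$ for $t\le0$. Client $i$ sees what was published up to round $t-\beta_i$ and predicts with $(w_{t-\beta_i},v_{i,t})$. It then observes its sample and sends a message that arrives in round $t+\alpha_i$.

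We take $\alpha_i\ge1$ and $\beta_i\ge0$, counting an instantaneous uplink as one round. Let $\tau_i=\alpha_i+\beta_i$ and $\bar\tau=\frac1P\sum_i\min\{\tau_i,T\}$.

**Further notation and assumptions.** Write $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$, and let $\Pi$ denote Euclidean projection. We assume the following.

- The losses are integrable, independent across clients, and i.i.d. over time for each client. Let $L_i=\mathbb E\ell_{i,t}$.
- Each loss is convex on $\mathcal U_i$ and has a measurable choice of subgradient with $\|\nabla\ell_{i,t}(u)\|\le G$ and $\mathbb V[\nabla\ell_{i,t}(u)]\le\sigma_i^2$ for every $u\in\mathcal U_i$.
- If $\gamma<\infty$, each loss is differentiable and exceeds its tangent at $u$ by at most $\frac\gamma2\|u'-u\|^2$ at $u'$, for $u,u'\in\mathcal U_i$. The value $\gamma=\infty$ imposes no condition.

Let $u_i^*=(w^*,v_i^*)$ jointly minimize $\sum_iL_i(w,v_i)$. The total regret is

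$$R_T=\mathbb E\sum_{i=1}^P\sum_{t=1}^T\big(\ell_{i,t}(w_{t-\beta_i},v_{i,t})-\ell_{i,t}(u_i^*)\big).$$

The quantity bounded in (1) is $R_T/(PT)$.

**Definition 1.** Let $h_i$ be the least power of two that is at least $\min\{\tau_i,T\}$. Let $\mathcal N=\{1,2,4,\dots\}\cap[1,T/4]$. With $\kappa=\gamma D/G$, set

$$H=\sum_ih_i,\qquad W_n=\sum_{i:\ h_i\le n\le\kappa h_i}h_i,\qquad \Gamma=\Big(\sum_{n\in\mathcal N}W_n^2\Big)^{1/2}.$$

Thus $W_n$ is the total delay of the clients that can complete a round trip in $n$ rounds, but too few round trips for smoothness to help.

## 3 Algorithm

### 3.1 Difficulties with two baselines

The first baseline applies stale gradients as they arrive. Their error is controlled by smoothness times the movement of the model, so this approach needs a small step size and a finite $\gamma$.

The second runs an optimal optimization method on epochs of doubling length and predicts with the latest output. It waits for the slowest client at every step. It also pays in every epoch for both the distance to the optimum and the smoothing bias. Over $J$ epochs with a common delay, these costs are $J(D^2/\varepsilon+\varepsilon G^2)\tau$ per client, for a tuning parameter $\varepsilon$.

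If the distance terms telescoped across epochs, the cost would be $(D^2/\varepsilon+J\varepsilon G^2)\tau$, whose minimum is $2GD\tau\sqrt J$. We arrange this while letting every client work at its own delay.

### 3.2 The algorithm and its guarantees

There is one epoch for each $n\in\mathcal N$. Client $i$ is *active* in epoch $n$ if $h_i\le n$. An active client has a damping weight $\rho_{i,n}$ and a smoothing level $\mu_{i,n}$:

$$
(\rho_{i,n},\mu_{i,n})=
\begin{cases}
\Big(\dfrac{G\Gamma}{DW_n},\ \dfrac{2h_i}{n\rho_{i,n}}\Big)&\text{if }n\le\kappa h_i,\\[2mm]
(2G/D,\ 0)&\text{if }n>\kappa h_i.
\end{cases}\tag{2}
$$

Both are zero for inactive clients. Given step sizes $\eta_0,\dots,\eta_P>0$, let

$$M_0=\frac1{\eta_0}+\frac GD(\Gamma+2H),\qquad\lambda_n=M_0-\sum_i\rho_{i,n}h_i,\qquad M_i=\frac1{\eta_i}+\max_n\rho_{i,n}.$$

By (2), $\lambda_n\ge1/\eta_0$.

Epoch $n$ produces a prediction model $a_{i,n}=(a_n^g,a^l_{i,n})$ and a restart point $c_{i,n}=(c_n^g,c^l_{i,n})$. Initially $a_{i,1/2}=c_{i,1/2}=0$. Within the epoch there are iterates $z_{i,s}=(z^g_s,z^l_{i,s})$, averages $b_{i,s}$ and query points $q_{i,s}$.

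For $s\le0$, set $z_{i,s}=c_{i,n/2}$ and $b_{i,s}=a_{i,n/2}$. Put $k_{i,s}=\frac n{2h_i}+\lceil s/h_i\rceil$. For $s=1,\dots,n$, let $\hat z_{i,s}=(z^g_{s-h_i},z^l_{i,s-1})$ and

$$
q_{i,s}=\frac{(k_{i,s}-1)b_{i,s-h_i}+\hat z_{i,s}}{k_{i,s}},\qquad
b_{i,s}=\frac{(k_{i,s}-1)b_{i,s-h_i}+z_{i,s}}{k_{i,s}}.\tag{3}
$$

So $q_{i,s}$ forecasts $b_{i,s}$ from information the client already has. The output of the epoch is

$$a_{i,n}=\frac13a_{i,n/2}+\frac2{3n}\sum_{s=1}^nz_{i,s}.\tag{4}$$

An inactive client leaves its $a^l$ and $c^l$ unchanged. Finally, let $\nu(t)=n$ for $4n\le t<8n$ with $n\in\mathcal N$, and let $\nu(t)=1/2$ for $t<4$.

**Algorithm 1 (client $i$).** In every round $t$, predict with $a_{i,\nu(t-\beta_i)}$. If active in epoch $n$, perform step $s=1,\dots,n$ in round $t=3n+s-\alpha_i$:

1. Form $q=q_{i,s}$ and let $\mu=\mu_{i,n}$.
2. If $\mu=0$, set $p=q$ and $g_{i,s}=\nabla\ell_{i,t}(q)$. Otherwise set
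$$p=\arg\min_{u\in\mathcal U_i}\Big\{\ell_{i,t}(u)+\frac{\|u-q\|^2}{2\mu}\Big\},\qquad g_{i,s}=\frac{q-p}\mu.$$
3. Update $z^l_{i,s}=\Pi_{\mathcal V_i}(z^l_{i,s-1}-g^l_{i,s}/M_i)$.
4. Send $(x^g_{i,t},f(x^l_{i,t};p^l),y_{i,t})$.

After step $n$, set $c^l_{i,n}=z^l_{i,n}$ and compute $a^l_{i,n}$ by (4).

**Algorithm 2 (server).** In every round $t$, publish $w_t=a^g_{\nu(t)}$. Perform step $s=1,\dots,n$ of epoch $n$ in round $3n+s$:

1. Recover $g^g_{i,s}$ from the message of each active client (Lemma 1).
2. Compute and publish
$$z_s^g=\arg\min_{z\in\mathcal W}\Big\{\frac{\lambda_n}2\|z-z^g_{s-1}\|^2+\sum_{i\text{ active}}\Big(\langle g^g_{i,s},z\rangle+\frac{\rho_{i,n}}2\|z-z^g_{s-h_i}\|^2\Big)\Big\}.$$

In the same round as step $n$, publish $a^g_n$ from (4) and

$$c_n^g=\frac1{M_0}\Big(\lambda_nz^g_n+\sum_{i\text{ active}}\rho_{i,n}\sum_{s=n-h_i+1}^nz^g_s\Big).\tag{5}$$

As in FedRes.SGD, a client sends at most one residual per round, and the server publishes $O(1)$ vectors per round.

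**Theorem 1.** *For every $\gamma\in[0,\infty]$ and all step sizes, Algorithms 1 and 2 satisfy*

$$R_T\le\frac{4\|w^*\|^2}{\eta_0}+\sum_i\frac{4\|v_i^*\|^2}{\eta_i}+2T\sum_i(\eta_0+\eta_i)\sigma_i^2+GD(24\Gamma+91H).\tag{6}$$

*Given $B_0\ge\|w^*\|$ and $B_i\ge\|v_i^*\|$, the choices $\eta_0=B_0/\sqrt{T\sum_i\sigma_i^2}$ and $\eta_i=B_i/(\sigma_i\sqrt T)$ give*

$$\frac{R_T}{PT}\le\frac{6B_0\sqrt{\sum_i\sigma_i^2}+6\sum_iB_i\sigma_i}{P\sqrt T}+O\left(\frac{GD\bar\tau}T\sqrt{\log\big(2+\min\{\kappa,T/\bar\tau\}\big)}\right).\tag{7}$$

The proof is in Appendix A. In the tuning, a vanishing $B_i$ or $\sigma_i$ is replaced by a sufficiently small positive number.

To compare with (1), suppose $\sigma_i\le\sigma$. One common step size in (6) already recovers the first term of (1). With $B_0=\|w^*\|$ and $B_i=\|v^*_i\|$, the first term of (7) is at most of that order by Cauchy–Schwarz. It is smaller by a factor of order $\sqrt P$ when $w^*=0$ and only one client needs a local model.

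For the delay term, use $\sqrt{\log(2+x)}=O(1+x^{1/3})$ with $x=\kappa T/\bar\tau$. This bounds the last term of (7) by the last two terms of (1), even with $\bar\tau$ in place of $\tau$.

The gradient-only version comes from running the algorithm with $G+\gamma D$ in place of $G$. Then $\kappa<1$, every $\mu_{i,n}$ is zero, and $\Gamma=0$.

## 4 Lower Bounds

We first record the costs that no algorithm can avoid. Let $\alpha_{\min}=\min_i\alpha_i$.

**Theorem 2.** *Suppose $\sigma_i\le G$ for all $i$. For every algorithm there are linear losses satisfying our assumptions for which*

$$R_T\ge\max\Big\{\frac{D_0}8\sqrt{T\textstyle\sum_i\sigma_i^2},\ \ \frac{\sqrt T}8\sum_iD_i\sigma_i,\ \ GD_0\sum_i\min\{T,\beta_i+\alpha_{\min}\}\Big\}.$$

A lower bound involving $\Gamma$ needs some restriction on algorithms, since an unrestricted client could describe its entire loss in one message.

**Definition 2.** An algorithm is *zero-respecting* if each party has a set of known coordinate indices, initially empty, outside which all the global and local vectors it forms vanish. The set grows in only two ways.

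- A received message adds the sender's known set at the time of sending.
- A query at a point supported on the known set adds the support of the answer. A client may query the gradient or proximal map of a nonnegative combination of its losses, jointly or in one block. The server may do the same with the sections it has received, whose local arguments are supported on its known set.

Any finite number of queries per round is allowed. FedRes.SGD and our algorithm are both zero-respecting.

**Theorem 3.** *Let $P\ge2$ and let all radii equal $D$. For every $T$, $\gamma$ and delay profile, there are deterministic losses in dimension $O(T)$, satisfying our assumptions, on which every zero-respecting algorithm has*

$$R_T\ge GD\,(\Gamma/204-2H).$$

**Corollary 1.** *Let $P\ge2$, let all radii equal $D$, and let $\sigma_i\le G$. Suppose that $\beta_i\ge\alpha_i$ for all $i$, or that all $\alpha_i$ are equal. Over instances of arbitrary dimension, the minimax total regret of zero-respecting algorithms is*

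$$\Theta\Big(D\sqrt T\sum_i\sigma_i+GD(\Gamma+H)\Big).$$

*Proof.* The upper bound follows from (6). Under either condition on the delays, Theorem 2 gives the lower bounds $\frac18D\sqrt T\sum_i\sigma_i$ and $GDH/4$. Adding eight times the latter to the bound of Theorem 3 shows that nine times the minimax regret is at least $GD\Gamma/204$. ∎

For a common delay $\tau\le T$, the quantity $\Gamma+H$ has order $P\tau\sqrt{\log(2+\min\{\kappa,T/\tau\})}$. For $\gamma=\infty$ and any delays with $T\ge\max_i\tau_i^2$, it has order $P\bar\tau\sqrt{\log(2T)}$. In both cases this matches the delay term of (7).

## 5 Conclusion

Delay in federated residual learning costs at most the average round-trip time multiplied by the square root of a logarithm, with or without smoothness.

Our lower bound has three limits. It concerns zero-respecting algorithms. Its instance uses vector-valued residuals, so scalar linear models might admit a smaller regret. It also leaves open whether the term $H$ is needed when uplink delays are unequal and much larger than downlink delays. Theorem 1 has none of these restrictions.

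# Appendix

The appendix has three parts:

- A. The regret bound (Theorem 1)
- B. The lower bound for all algorithms (Theorem 2)
- C. The lower bound for zero-respecting algorithms (Theorem 3)

## A Proofs for Theorem 1

Define $\delta_{i,n}=L_i(a_{i,n})-L_i(u_i^*)$ and $\Delta_n=\sum_i\delta_{i,n}$. The points in (3)–(5) are convex combinations of feasible points. Since $\mathcal U_i$ has diameter at most $2\sqrt2D$, we have $|\delta_{i,n}|\le3GD$. All the $a_{i,n}$ share one global block, so $\Delta_n\ge0$.

We first check that the algorithm obeys the protocol.

**Lemma 1.** *Each party has the information its steps require. Moreover, order the steps $(n,s)$ lexicographically. Then $q_{i,s}$ and $z_{i,s-1}$ are determined by the samples used in earlier steps, and the samples of step $(n,s)$ are independent of those samples and of each other.*

*Proof.* An active client has $\tau_i\le h_i\le n$, because $h_i\le T/4$. In round $3n+s-\alpha_i$ it has seen everything published up to round $3n+s-h_i>2n$. This includes $a^g_{n/2}$, $c^g_{n/2}$ and $z^g_r$ for $r\le s-h_i$. Together with its own iterates, these determine $q_{i,s}$. Its message arrives in round $3n+s$.

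The server can compute $q^g_{i,s}$ from global quantities, and the message gives it the section $\ell_{i,t}(\cdot,p^l)$. If $\mu=0$, then $g^g_{i,s}$ is the gradient of this section at $q^g_{i,s}$. If $\mu>0$, the joint optimality of $p$ on a product set shows that $p^g$ is the unique minimizer over $\mathcal W$ of

$$\ell_{i,t}(w,p^l)+\|w-q^g_{i,s}\|^2/(2\mu).$$

So the server recovers $p^g$, and hence $g^g_{i,s}$.

Epoch $n$ uses samples from rounds in $(2n,4n)$, and a client uses a different sample in each step. The last claim follows by induction on the steps. ∎

The next lemma shows that smoothing does not increase the variance. For $\mu>0$, let $\ell^\mu(q)=\min_{u\in\mathcal U_i}\{\ell(u)+\|u-q\|^2/(2\mu)\}$, with minimizer $p$. This function is convex, and its gradient $(q-p)/\mu$ is $1/\mu$-Lipschitz (Bauschke & Combettes, 2011, Chapter 12). Set $\ell^0=\ell$.

**Lemma 2.** *For $\ell=\ell_{i,t}$ and fixed $q\in\mathcal U_i$,*

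$$\ell(q)-\mu G^2/2\le\ell^\mu(q)\le\ell(q),\qquad\mathbb V[\nabla\ell^\mu(q)]\le\sigma_i^2.$$

*Proof.* Assume $\mu>0$. The first claim follows by taking $u=q$ and from $\ell(u)\ge\ell(q)-G\|u-q\|$.

For the second, let $\varphi(u)=\mathbb E\nabla\ell(u)+(u-q)/\mu$, which is bounded on $\mathcal U_i$. Fix $m$ and define a deterministic sequence by $u_1=q$ and $u_{j+1}=\Pi_{\mathcal U_i}(u_j-\varphi(u_j)/\sqrt m)$. Expanding $\|u_{j+1}-u\|^2$ and telescoping gives

$$\frac1m\sum_{j=1}^m\langle\varphi(u_j),u_j-u\rangle\le\frac C{\sqrt m}\qquad\text{for all }u\in\mathcal U_i,\tag{8}$$

where $C$ does not depend on $m$ or $u$.

Let $\xi_j=\nabla\ell(u_j)-\mathbb E\nabla\ell(u_j)$. The proximal objective is $1/\mu$-strongly convex, has minimizer $p$, and has subgradient $\xi_j+\varphi(u_j)$ at $u_j$. Hence

$$\frac{\|u_j-p\|^2}\mu\le\langle\xi_j+\varphi(u_j),u_j-p\rangle\le\frac\mu2\|\xi_j\|^2+\frac{\|u_j-p\|^2}{2\mu}+\langle\varphi(u_j),u_j-p\rangle.$$

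Average over $j$, apply (8) with $u=p$, and take expectations. Since each $u_j$ is deterministic,

$$\mathbb V[p]\le\frac1m\sum_j\mathbb E\|u_j-p\|^2\le\mu^2\sigma_i^2+\frac{2\mu C}{\sqrt m}.$$

Now let $m\to\infty$ and divide by $\mu^2$. ∎

For a client active in epoch $n$, let $F_i=\mathbb E\ell_{i,t}^{\mu_{i,n}}$. In both cases of (2), $F_i$ is convex and $\frac{n\rho_{i,n}}{2h_i}$-smooth on $\mathcal U_i$. In the second case this holds because $\gamma=\kappa G/D<nG/(h_iD)$.

By Lemmas 1 and 2, conditionally on the earlier steps, the errors $\xi_{i,s}=g_{i,s}-\nabla F_i(q_{i,s})$ are independent across clients. They have mean zero and second moment at most $\sigma_i^2$.

**Lemma 3.** *If client $i$ is active in epoch $n$, then*

$$\frac{3n}2\delta_{i,n}-\frac n2\delta_{i,n/2}\le\frac34n\mu_{i,n}G^2+\sum_{s=1}^n\Big(\langle\nabla F_i(q_{i,s}),z_{i,s}-u_i^*\rangle+\frac{\rho_{i,n}}2\|z_{i,s}-\hat z_{i,s}\|^2\Big).$$

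*Proof.* Drop the index $i$, and write $\rho=\rho_{i,n}$ and $\mu=\mu_{i,n}$. Let $\Lambda_s$ be the tangent of $F$ at $q_s$. We have $k_s-1=k_{s-h}$ and $k_s\ge n/(2h)$. By (3),

$$k_sb_s=k_{s-h}b_{s-h}+z_s,\qquad b_s-q_s=(z_s-\hat z_s)/k_s.$$

Smoothness, followed by $\Lambda_s\le F$, gives

$$
\begin{aligned}
k_sF(b_s)&\le k_{s-h}\Lambda_s(b_{s-h})+\Lambda_s(z_s)+\frac{n\rho}{4hk_s}\|z_s-\hat z_s\|^2\\
&\le k_{s-h}F(b_{s-h})+F(u^*)+\langle\nabla F(q_s),z_s-u^*\rangle+\frac\rho2\|z_s-\hat z_s\|^2.
\end{aligned}
$$

Sum over $s=1,\dots,n$. The terms $k_sF(b_s)$ telescope with lag $h$. The $h$ initial terms total $\frac n2F(a_{n/2})$.

Since $h$ divides $n$, the $h$ final weights all equal $3n/(2h)$. Telescoping the recursion for $k_sb_s$ and using (4),

$$\sum_{s=n-h+1}^nk_sb_s=\frac n2a_{n/2}+\sum_{s=1}^nz_s=\frac{3n}2a_n.$$

By Jensen's inequality, the final terms total at least $\frac{3n}2F(a_n)$. It remains to use $F(a_n)\ge L(a_n)-\mu G^2/2$, and $F\le L$ at $a_{n/2}$ and $u^*$. ∎

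The sum in Lemma 3 splits into a global and a local part, which we now bound.

**Lemma 4.** *In epoch $n$,*

$$
\begin{aligned}
&\mathbb E\sum_{s=1}^n\sum_{i\text{ active}}\Big(\langle\nabla^gF_i(q_{i,s}),z_s^g-w^*\rangle+\frac{\rho_{i,n}}2\|z_s^g-z^g_{s-h_i}\|^2\Big)\\
&\qquad\le\frac{M_0}2\mathbb E\big(\|c^g_{n/2}-w^*\|^2-\|c^g_n-w^*\|^2\big)+\frac{n\eta_0}2\sum_i\sigma_i^2.
\end{aligned}
$$

*For each active client,*

$$
\begin{aligned}
&\mathbb E\sum_{s=1}^n\Big(\langle\nabla^lF_i(q_{i,s}),z^l_{i,s}-v_i^*\rangle+\frac{\rho_{i,n}}2\|z^l_{i,s}-z^l_{i,s-1}\|^2\Big)\\
&\qquad\le\frac{M_i}2\mathbb E\big(\|c^l_{i,n/2}-v_i^*\|^2-\|c^l_{i,n}-v_i^*\|^2\big)+\frac{n\eta_i\sigma_i^2}2.
\end{aligned}
$$

*Proof.* Suppose $z^+$ minimizes $\langle g,z\rangle+\sum_j\frac{m_j}2\|z-p_j\|^2$ over a convex set containing $u$, with $m_j>0$. This objective is $\sum_jm_j$-strongly convex, so

$$\langle g,z^+-u\rangle\le\sum_j\frac{m_j}2\big(\|p_j-u\|^2-\|z^+-u\|^2-\|z^+-p_j\|^2\big).\tag{9}$$

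Apply (9) to the server's update with $u=w^*$, and sum over $s$. The squared distances to $w^*$ telescope to

$$\frac{M_0}2\|c^g_{n/2}-w^*\|^2-\frac{\lambda_n}2\|z^g_n-w^*\|^2-\sum_{i\text{ active}}\frac{\rho_{i,n}}2\sum_{s=n-h_i+1}^n\|z^g_s-w^*\|^2.$$

Here we used $\lambda_n+\sum_i\rho_{i,n}h_i=M_0$. By (5) and Jensen's inequality, the subtracted terms total at least $\frac{M_0}2\|c_n^g-w^*\|^2$. The movement terms with weights $\rho_{i,n}$ are those on the left side of the lemma.

It remains to replace the sampled gradients by their means. Let $\xi_s=\sum_{i\text{ active}}\xi^g_{i,s}$. Using the remaining movement term,

$$-\langle\xi_s,z^g_s-w^*\rangle-\frac{\lambda_n}2\|z^g_s-z^g_{s-1}\|^2\le-\langle\xi_s,z^g_{s-1}-w^*\rangle+\frac{\|\xi_s\|^2}{2\lambda_n}.$$

The first term on the right has mean zero. The second has mean at most $\frac{\eta_0}2\sum_i\sigma_i^2$. This proves the global bound.

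For the local bound, apply (9) with the single weight $M_i\ge\rho_{i,n}+1/\eta_i$. The part $\rho_{i,n}$ supplies the movement term on the left side. The part $1/\eta_i$ absorbs the noise as in the last display. ∎

**Proof of Theorem 1.** In round $t$, client $i$ plays $a_{i,\nu(t-\beta_i)}$, which depends only on samples from earlier rounds. Hence $R_T=\mathbb E\sum_{i,t}\delta_{i,\nu(t-\beta_i)}$.

Removing the shift by $\beta_i$ exchanges at most $\min\{\beta_i,T\}\le h_i$ terms, at a cost of at most $6GD$ each. Since $\Delta_n\ge0$ and $\Delta_{1/2}\le3GDP\le3GDH$,

$$R_T\le\mathbb E\sum_{t=1}^T\Delta_{\nu(t)}+6GDH\le4\sum_{n\in\mathcal N}n\,\mathbb E\Delta_n+15GDH.\tag{10}$$

If $\mathcal N$ is empty, this proves (6). Otherwise let $N=\max\mathcal N$. Then

$$\sum_{n\in\mathcal N}\Big(\frac{3n}2\Delta_n-\frac n2\Delta_{n/2}\Big)=\frac12\sum_{n\in\mathcal N}n\Delta_n+N\Delta_N-\frac12\Delta_{1/2}.\tag{11}$$

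We bound the left side of (11) client by client. An inactive client contributes at most $6nGD$ in epoch $n$. Summing over $n<h_i$ and over $i$ gives at most $6GDH$.

For active clients we use Lemmas 3 and 4. The distance terms telescope across epochs, because $M_0$ and $M_i$ do not depend on $n$. By (2), the smoothing terms vanish if $\Gamma=0$, and otherwise they total

$$\sum_n\sum_i\frac34n\mu_{i,n}G^2=\frac{3GD}{2\Gamma}\sum_nW_n^2=\frac32GD\Gamma.$$

Since $\sum_{n\in\mathcal N}n\le T/2$, we obtain from (11)

$$\sum_nn\,\mathbb E\Delta_n\le M_0\|w^*\|^2+\sum_iM_i\|v_i^*\|^2+\frac T2\sum_i(\eta_0+\eta_i)\sigma_i^2+GD(3\Gamma+15H).$$

Let $P_h$ be the number of clients with $h_i=h$. Whenever client $i$ is in the first case of (2), we have $W_n\ge P_{h_i}h_i$. Therefore

$$\sum_i\max_n\rho_{i,n}\le\frac GD\Big(2P+\Gamma\sum_{h=1,2,4,\dots}\frac1h\Big)\le\frac GD(2H+2\Gamma).$$

Substituting the definitions of $M_0$ and $M_i$, and using $\|w^*\|,\|v_i^*\|\le D$, gives

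$$\sum_nn\,\mathbb E\Delta_n\le\frac{\|w^*\|^2}{\eta_0}+\sum_i\frac{\|v_i^*\|^2}{\eta_i}+\frac T2\sum_i(\eta_0+\eta_i)\sigma_i^2+GD(6\Gamma+19H).$$

With (10), this proves (6).

For (7), note that $P\bar\tau\le H<2P\bar\tau$. Let $J(h)=|\{n\in\mathcal N:h\le n\le\kappa h\}|$. If $\kappa<1$, then $\Gamma=0$. Otherwise the triangle inequality gives

$$\Gamma\le\sum_ih_i\sqrt{J(h_i)}\le H\sqrt{1+\log_2\kappa}.$$

Also $W_n\le\min\{Pn,H\}$. Splitting the sum at $n=H/P$ gives $\Gamma^2\le H^2(3+\log_2(T/\bar\tau))$. These two bounds and the stated step sizes yield (7). ∎

## B Proof for Theorem 2

We use the standard two-point argument with one-dimensional models. For $\epsilon\le1/4$, the KL divergence between random signs with means $\epsilon$ and $-\epsilon$ is $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$.

Let $\omega$ be a uniform sign. Suppose the laws of all the data under $\omega=\pm1$ have KL divergence at most $3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. So every $X\in[-B,B]$ computed from the data satisfies

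$$\mathbb E[\omega X+B]\ge B/2.\tag{12}$$

*First bound.* Assume some $\sigma_i>0$. Let $\ell_{i,t}(w,v)=\sigma_i\zeta_{i,t}w$, where the signs $\zeta_{i,t}$ are independent given $\omega$ and have mean $\omega\epsilon_i$, with $\epsilon_i=\sigma_i/(4\sqrt{T\sum_j\sigma_j^2})$. The divergence is at most $3T\sum_i\epsilon_i^2=3/16$. Playing $w$ costs client $i$ an expected regret of $\sigma_i\epsilon_i(\omega w+D_0)$. By (12), the total is at least $\frac12TD_0\sum_i\sigma_i\epsilon_i$, which is the first bound.

*Second bound.* Let $\ell_{i,t}(w,v)=\sigma_i\zeta_{i,t}v$, where $\zeta_{i,t}$ has mean $\omega_i/(4\sqrt T)$ and the $\omega_i$ are independent uniform signs. Applying (12) to each $\omega_i$ shows that client $i$ has regret at least $\sqrt TD_i\sigma_i/8$.

*Third bound.* Let $\ell_{i,t}(w,v)=\omega Gw$. Each prediction has regret $G(\omega w+D_0)\ge0$. For $t\le\beta_i+\alpha_{\min}$, the model $w_{t-\beta_i}$ is independent of $\omega$, so that round costs $GD_0$ in expectation.

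In each case, some fixed choice of signs attains at least the average. ∎

## C Proof for Theorem 3

If $\gamma=\infty$, replace it by $GT/D$, which leaves $\Gamma$ unchanged. We may assume $\Gamma>2H$, since otherwise zero losses prove the claim. In particular, $1\le\kappa<\infty$.

### C.1 Pairing the clients

We consider two families of disjoint ordered pairs $(i,j)$ of clients, and call $h_i$ the *scale* of the pair.

- Family A pairs as many clients as possible subject to $h_i=h_j$.
- Family B has one pair, in which $h_i=h^*:=\max_kh_k$ and $j$ is any other client.

For either family and $n\in\mathcal N$, let $V_n$ be the sum of the scales $h$ of its pairs with $h\le n\le\kappa h$.

Family A leaves out at most one client for each value of $h$. With $J$ as in Appendix A, we have $J(2^{-m}h^*)\le J(h^*)+m$. The triangle inequality gives

$$\Gamma\le2\|V^A\|+\sum_{m\ge0}2^{-m}h^*\big(\sqrt{J(h^*)}+m\big)=2\|V^A\|+2\|V^B\|+2h^*.$$

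So we can fix a family with $\|V\|\ge(\Gamma-2H)/4>0$.

### C.2 The losses

For each $n\in\mathcal N$, create a *chain* of $12n$ ordered coordinates, used by both the global and the local models. Let $r_n=DV_n/\|V\|$. Let $\theta$ equal $r_n/\sqrt{12n}$ on every coordinate of chain $n$, so that $\|\theta\|=D$.

Take a pair $(i,j)$ of scale $h$ and a chain $n\ge h$. Cut the chain into $K=12n/h$ consecutive cells of size $h$. Let $e_k$ be the indicator of cell $k$ scaled to unit norm, and let $e_0=0$. For $k=1,\dots,K$, assign the row vector $(e_k-e_{k-1})/\sqrt2$ to $i$ if $k$ is odd and to $j$ if $k$ is even.

Let $A_i$ be the matrix of all rows assigned to a paired client $i$. Its rows have disjoint supports and norm at most one, so $\|A_i\|\le1$. Every row with $k>1$ is orthogonal to $\theta$. Define

$$\psi(x)=\max_{\|y\|\le G/3}\Big\{\langle y,x\rangle-\frac3{2\gamma}\|y\|^2\Big\},\qquad\ell_i(w,v)=\psi(w-v)+\psi(A_i(v-\theta)).$$

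A paired client has loss $\ell_i$ in every round, and an unpaired client has loss zero. This has the residual form, with global output $w$ and local output $(v,A_i(v-\theta))$.

The function $\psi$ is nonnegative, radial, convex, $G/3$-Lipschitz and $\gamma/3$-smooth. Hence $\ell_i$ is convex, $G$-Lipschitz and $\gamma$-smooth. It vanishes at $(\theta,\theta)$, so the regret equals the total loss. Moreover, $\psi(x)\ge\frac G3\|x\|-\frac{G^2}{6\gamma}$, so for every $v$,

$$\ell_i(w,v)\ge\frac G3\|A_i(w-\theta)\|-\frac{G^2}{3\gamma}.\tag{13}$$

### C.3 The spread of information

**Lemma 5.** *In round $t\ge1$, the server knows no coordinate of chain $n$ beyond the first $4t+2n$.*

*Proof.* Call a coordinate set $S$ *closed for $i$* if it contains the supports of the rows of $A_i$ with $k=1$, and it contains or is disjoint from the support of each other row.

For such a set, $\ell_i$ and the domain are invariant under negating all coordinates outside $S$ in both blocks. At a point fixed by this reflection, the gradient and the unique proximal point are also fixed, so they are supported on $S$. Thus a client's known set stays inside any closed set that contains everything it has received.

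A nonzero section has the form $\psi(\cdot-v)$ plus a constant. By the same symmetry, the server's own queries add no coordinates.

A message reaching the server from client $i$ in round $t$ draws only on what the server knew in round $t-\tau_i$. For a client with no rows in chain $n$, every prefix of that chain is closed. For a pair of scale $h\le n$, a prefix of an odd number of cells is closed for the first client, and a prefix of an even number is closed for the second. The whole chain is closed for both. So a client extends a prefix by at most $2h$ coordinates.

For family A, we use induction on $t$. Either member of a pair has $h=h_i<2\tau_i$. If $t\le\tau_i$, its message reveals a prefix of length at most $2h\le2n$. Otherwise the length is at most $4(t-\tau_i)+2n+2h\le4t+2n$.

For family B, with pair $(i,j)$, nothing is ever revealed in chains with $n<h$. In the other chains, we claim that the server stays within the first $2h\lceil t/\tau_i\rceil$ coordinates. This prefix is closed for every client except $i$. By induction, client $i$ extends the prefix of round $t-\tau_i$, which is shorter by $2h$, by only one cell. This proves the claim. Finally, $2h\lceil t/\tau_i\rceil\le4t+2n$. ∎

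### C.4 Summing the regret

Fix a pair $(i,j)$ of scale $h$, an $n\in\mathcal N$ with $h\le n\le\kappa h$, and a round $t\in(n,2n]$. By Lemma 5, $w_t$ vanishes beyond coordinate $10n$ of chain $n$, and in particular on its last cell. Therefore

$$\sum_{k=1}^K\langle e_k-e_{k-1},w_t-\theta\rangle=-\langle e_K,\theta\rangle=-\frac{r_n}{\sqrt K}.$$

By Cauchy–Schwarz, $\|A_i(w_t-\theta)\|^2+\|A_j(w_t-\theta)\|^2\ge r_n^2/(2K^2)$. The two norms thus sum to at least $r_n/(\sqrt2K)\ge r_nh/(17n)$.

Both clients have downlink delay at most $h\le n$, so both predict with $w_t$ by round $3n\le T$. By (13), these two predictions together cost at least

$$\frac{Gr_nh}{51n}-\frac{2G^2}{3\gamma}.$$

The intervals $(n,2n]$ are disjoint, and all other losses are nonnegative. Sum over $t$, $n$ and the pairs, using that the powers of two up to $\kappa h$ total at most $2\kappa h$. This gives

$$R_T\ge\frac G{51}\sum_nr_nV_n-\frac{4G^2\kappa}{3\gamma}H=\frac{GD}{51}\|V\|-\frac43GDH\ge GD\Big(\frac\Gamma{204}-2H\Big).\qquad∎$$
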